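\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{rem}[lem]{Remark}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Improved Approximation Ratios for Non-Splitting Coflow Scheduling in Heterogeneous Parallel Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In non-splitting coflow scheduling, each flow is carried by a single one of $m$ parallel network cores. A core is an Electronic Packet Switch (EPS), a not-all-stop Optical Circuit Switch (OCS), or an all-stop OCS, and the cores may differ in rate and reconfiguration delay. For these three architectures, Chen recently obtained the approximation ratios $3$, $6$, and $12$ for the makespan, and $32$, $64$, and $128$ for the total weighted completion time. We improve all six ratios. For the makespan on EPS cores of arbitrary rates, we give a combinatorial $8/3$-approximation based on list edge coloring. If $\mu$ of the EPS cores share the largest rate, we also obtain the ratio $2+1/\lfloor\sqrt{\mu}\rfloor$, which matches the integrality gap of the assignment relaxation as $\mu$ grows. For any mixture of architectures, we obtain the makespan ratio $11/2$. For the total weighted completion time with release times, we obtain $12.07$ on EPS cores and $23.33$ for any mixture. As in the previous work, every flow on an OCS is charged its own circuit setup. Our optical schedules may interrupt a flow and resume it on the same core, paying the delay again. All algorithms are deterministic and run in polynomial time.
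\end{abstract}

\section{Introduction}\label{sec:intro}
A data-parallel job alternates between computation and communication, and it can proceed only when all transfers of the current communication stage are over. Chowdhury and Stoica~\cite{CS12} proposed to schedule these transfers as one object, called a coflow, whose completion time is that of its slowest flow.

The network that serves the coflows often consists of several parallel cores built with different technologies. An Electronic Packet Switch (EPS) can change its allocation of bandwidth at no cost. An Optical Circuit Switch (OCS) connects its ports by a matching and needs time to change the matching. During that time, an all-stop OCS transmits nothing, while a not-all-stop OCS blocks only the ports involved.

We study the problem in which every flow must stay on one core. The objective is the makespan or the total weighted coflow completion time. Chen~\cite{Chen26} gave the first constant approximation ratios for arbitrary mixtures of cores. Table~\ref{tab:compare} compares them with ours.

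\begin{table}[ht]
\centering
\caption{Approximation ratios for arbitrary rates, delays, and numbers of cores and flows. The OCS rows use the model of Section~\ref{sec:prelim}, in which a flow may be resumed after a new setup.}
\label{tab:compare}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{Makespan} & \multicolumn{2}{c|}{Weighted completion time}\\ \cline{2-5}
Cores & \cite{Chen26} & This work & \cite{Chen26} & This work\\ \hline
EPS & $3$ & $8/3$ & $32$ & $12.07$\\ \hline
Not-all-stop OCS & $6$ & $11/2$ & $64$ & $23.33$\\ \hline
All-stop OCS, or any mixture & $12$ & $11/2$ & $128$ & $23.33$\\ \hline
\end{tabular}
\end{table}

\subsection{Related Work}

\subsubsection{EPS-based networks}
On one EPS core, Qiu \textit{et al.}~\cite{QSZ15} gave the first constant ratio for the total weighted completion time. In the unit-transfer model, Rohwedder and Schnaars~\cite{RS25} went below $4$ by iterated rounding. Cherniavskii \textit{et al.}~\cite{CFK26} reached $2.77$, and $3.17$ with release times. They handle release times by Galvin's list coloring method~\cite{Galvin95}, with time slots as colors.

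On identical EPS cores, minimizing the makespan amounts to minimizing congestion in a Clos network. Melen and Turner~\cite{MT89} obtained the ratio $2$ by edge coloring. Ferreira \textit{et al.}~\cite{FAS25} improved it to $9/5$ by adding a greedy phase for small flows, and they proved that a ratio below $3/2$ is NP-hard. These algorithms rely on the cores being interchangeable. The same holds for weighted edge coloring~\cite{FS08,GK26}, where the capacity is fixed and the number of cores is minimized.

\subsubsection{OCS-based networks}
Sunflow~\cite{HSN16} schedules a not-all-stop core greedily. Reco-Sin~\cite{Tan21} schedules an all-stop core by rounding transmission times up to multiples of the delay and decomposing the result into matchings. For heterogeneous not-all-stop cores, Wang \textit{et al.}~\cite{WST26} obtained ratios for the weighted completion time that are linear in the number of cores.

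\subsubsection{Non-splitting scheduling on heterogeneous parallel networks}
Let $\tau$ be the largest number of flows at a port. The guarantees of~\cite{Chen25} grow with $\tau$ or with the number $m$ of cores. The closest work to ours is~\cite{Chen26}, which removes this dependence by iterative relaxation~\cite{LRS11}. Its makespan ratios are $1$, $2$, and $4$ times $\min\{\tau,3\}$, and its weighted ratios are $8$, $16$, and $32$ times $\min\{\tau,4\}$. The factor $3$ arises because the rounding may add two flows to a port that is already full. That paper also shows that the integrality gap of its relaxation is at least $2$, and it asks whether the distance between $2$ and $3$ can be closed. We are not aware of later improvements of these ratios.

\subsection{Our Contributions}
\begin{itemize}
\item \textbf{Makespan on EPS cores.} We obtain the ratio $8/3$ for arbitrary rates, without linear programming. The flows are divided into size classes, and each class is placed by the list edge coloring theorem of Borodin, Kostochka, and Woodall~\cite{BKW97}, with the free space on the cores as colors. The main new step is the choice of the classes. We show that for every set of rates, one of three class widths makes all lists long enough.

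\item \textbf{Several fastest cores.} If all cores are EPS and $\mu$ of them have the largest rate, we obtain the makespan ratio $2+1/\lfloor\sqrt\mu\rfloor$ relative to the relaxation of~\cite{Chen26}. The other rates are arbitrary. For such networks, the worst-case integrality gap therefore tends to exactly $2$ as $\mu$ grows. The proof combines the rounding of~\cite{Chen26}, linear grouping~\cite{FL81} applied to the cores, and the coloring of~\cite{MT89}.

\item \textbf{Makespan with OCS cores.} We obtain the ratio $11/2$ for any mixture of architectures. Three long circuit configurations shorten all long flows, and the rest is scheduled in the manner of Reco-Sin. This schedule interrupts flows, also on not-all-stop cores.

\item \textbf{Total weighted completion time.} With arbitrary release times, we obtain $12.07$ on EPS cores and $23.33$ for any mixture. The ingredients are known: geometric batches of orders on unrelated machines~\cite{CSV12}, random quantiles of fractional completion times~\cite{IMPP19,CKP19}, and a random shift of the batches~\cite{CPS96}. We adapt the distribution of the quantile to our makespan bounds, in which only the load term, and not the rounding error, grows as the quantile decreases.
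\end{itemize}
We do not reach the ratio $2$ for arbitrary EPS networks. The ratio $8/3$ is measured against the optimum, so it gives no bound on the integrality gap.

\subsection{Organization}
Section~\ref{sec:prelim} fixes the model and states two tools from graph theory. Sections~\ref{sec:makespan} and~\ref{sec:weighted} treat the makespan and the total weighted completion time. Section~\ref{sec:conclusion} lists open problems. The appendix gives an algorithmic proof of the list coloring theorem.

\section{Notation and Preliminaries}\label{sec:prelim}
We use the model of~\cite{Chen25,Chen26}, with the notation in Table~\ref{tab:notation}. All input numbers are rational.

\begin{table}[ht]
\centering
\caption{Notation.}
\label{tab:notation}
\begin{tabular}{|c|l|}
\hline
$\mathcal M$, $m$ & Set of cores and its size.\\ \hline
$r_q$, $\delta_q$ & Rate and reconfiguration delay of core $q$.\\ \hline
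$\mathcal F$, $n$, $\mathcal F_v$ & Set of flows, its size, and the set of flows at port $v$.\\ \hline
$d_f$, $p_{fq}$ & Size of flow $f$ and its length on core $q$.\\ \hline
$\mathcal K$, $a_k$, $w_k$ & Set of coflows; release time and positive weight of coflow $k$.\\ \hline
\end{tabular}
\end{table}

\subsection{Network Model}
All cores have the same input ports and the same output ports. A port of core $q$ handles at most $r_q$ units of data per time unit. An EPS core may interrupt flows for free, and we put $\delta_q=0$ for it. On an OCS core, a port belongs to at most one circuit at a time. Setting up a circuit takes time $\delta_q$ and suspends its two ports (not-all-stop) or the whole core (all-stop). Circuits on disjoint ports can be set up simultaneously.

\subsection{Traffic Model}
A flow $f$ has an input port, an output port, and a size $d_f>0$, so the flows are the edges of a bipartite multigraph on the ports. They are partitioned into nonempty coflows. Each flow uses one core, and different flows of a coflow may use different cores.

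As in~\cite{Chen26}, each flow on an OCS core is charged its own setup after its release. As in Reco-Sin, a flow may be interrupted and later resumed on its core after another setup. The \emph{length} of $f$ on $q$ is $p_{fq}=d_f/r_q+\delta_q$. The \emph{load} of port $v$ on core $q$ is the total length of the flows of $\mathcal F_v$ assigned to $q$. We use the same lower bounds as~\cite{Chen26}:
\begin{itemize}
\item[(B)] In every schedule, the flows completed by time $t$ put a load of at most $t$ on each port of each core, and a flow $f$ of coflow $k$ on core $q$ is not completed before $a_k+p_{fq}$.
\end{itemize}

\subsection{Objectives}
Let $C_k$ be the time at which the last flow of coflow $k$ is completed. We minimize either the makespan $\max_k C_k$, with all $a_k=0$, or the sum $\sum_k w_kC_k$, with arbitrary $a_k\ge0$. In both cases, $\OPT$ denotes the optimal value.

\subsection{Matchings and Edge Colorings}
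\begin{thm}[Birkhoff--von Neumann, K\H{o}nig; see~\cite{QSZ15}]\label{thm:bvn}
Let the edges of a bipartite multigraph have nonnegative weights, with total weight at most $\rho$ at every vertex. In polynomial time, one can find matchings with positive durations of total at most $\rho$ such that every edge is covered for a duration equal to its weight. If the weights are integers, the durations can be chosen integral.
\end{thm}

With unit weights, this gives a proper edge coloring with as many colors as the maximum degree. With lengths as weights, it shows that an EPS core needs exactly its largest port load to complete its flows.

\begin{thm}[Borodin, Kostochka, and Woodall~\cite{BKW97}]\label{thm:bkw}
Suppose that every edge $ij$ of a bipartite multigraph has a list of at least $\max\{\deg(i),\deg(j)\}$ colors. Then there is a proper edge coloring in which every edge has a color from its list. It can be found in time polynomial in the size of the graph and the lists.
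\end{thm}

\section{Approximation Algorithms for Minimizing the Makespan}\label{sec:makespan}
Our algorithms first assign the flows to cores and then schedule each core separately. We recall the rounding of~\cite{Chen26}, give two better assignments for EPS networks, and then improve the schedule of an OCS core.

\subsection{The Assignment Relaxation and the Rounding of~\cite{Chen26}}
A \emph{fractional assignment} of a set of flows is a vector $x\ge0$ with $\sum_q x_{fq}=1$ for each flow $f$ of the set. For $0<P\le T$, we call it a \emph{$(T,P)$-assignment} if
\[
\sum_{f\in\mathcal F_v}p_{fq}x_{fq}\le T\quad\text{for all } v,q,
\qquad\text{and}\qquad x_{fq}=0\quad\text{whenever } p_{fq}>P .
\]
The relaxation of~\cite{Chen25,Chen26} asks for a $(T,T)$-assignment of $\mathcal F$. Let $T^*$ be the least $T$ for which one exists. By (B), $T^*\le\OPT$. To compute $T^*$, we minimize $T\ge P$ by linear programming for each value $P$ among the $p_{fq}$ and take the best result.

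The next lemma is the rounding theorem of~\cite{Chen26}. We repeat its proof because we need capacities that depend on the core and a slightly more precise conclusion.

\begin{lem}\label{lem:round}
Let $x$ be a fractional assignment with $\sum_{f\in\mathcal F_v}p_{fq}x_{fq}\le T_q$ for all $v,q$. In polynomial time, one can find an integral assignment within the support of $x$ with the following property. For every $v$ and $q$, the load of $v$ on $q$ is at most $T_q$ when its two longest flows are omitted.
\end{lem}
\begin{proof}
Keep only the variables in the support of $x$, and repeat the following step until every flow is assigned. Compute an extreme point of the current system and delete its zero variables. If some variable equals $1$, assign its flow accordingly and reduce the remaining capacities.

Otherwise, let there be $n'\ge1$ unassigned flows, $V$ variables, and $c$ remaining capacity constraints that contain a variable. Each flow has at least two variables, and the point is extreme, so $2n'\le V\le n'+c$. In particular, $c\ge1$. Define the deficiency of a constraint as $\sum(1-x_{fq})$ over its variables. Each variable lies in at most two capacity constraints, so the $c$ deficiencies sum to at most $2(V-n')\le2c$. Drop one of these constraints whose deficiency is at most $2$. The system stays feasible, and every step removes a flow or a constraint.

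A constraint that is never dropped holds at the end. Suppose that the constraint of $(v,q)$ is dropped at the point $x$, and let $A$ be the set of flows of $\mathcal F_v$ assigned to $q$ afterwards. The final load is at most $T_q+\sum_{f\in A}p_{fq}(1-x_{fq})$. The coefficients $1-x_{fq}$ lie in $[0,1]$ and sum to at most $2$. Hence the last sum is at most the total length of the two longest flows of $A$.
\end{proof}

\subsection{Assignment by List Edge Coloring}\label{sec:list}
In this subsection all cores are EPS. Given a target $T$, let $c_q=r_qT$. If $T\ge\OPT$, some assignment puts at most $c_q$ units of data on each port of each core $q$. We compute an assignment with at most $\frac83c_q$ units.

The flows are placed in classes, from large to small. For a class with sizes in $[d,s]$, the free space of every port is cut into slots of size $s$. A flow may take the $h$-th slot of a core if that slot exists at both of its ports. By Theorem~\ref{thm:bkw}, a flow needs only as many choices as the larger of the degrees of its ports within the class. A greedy placement would need about their sum.

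A wide class benefits more from this saving, but it wastes more space in each slot. The best width $\sigma=s/d$ depends on the rates. For $z\ge1$ and $\sigma\in\{1,\frac65,\frac85\}$, define
\begin{equation}\label{eq:gamma}
\gamma_\sigma(z)=
\begin{cases}
\left\lfloor \dfrac{8z}{3\sigma}\right\rfloor-1, & 1\le z\le\sigma,\\[3mm]
\max\left\{2,\ \dfrac{8z}{3\sigma}-1\right\}-\dfrac{2z}{\sigma}, & \sigma<z<2,\\[3mm]
\dfrac{5z}{3\sigma}-1-z, & z\ge2 .
\end{cases}
\end{equation}
We shall see that a core with $c_q=zd$ contributes at least $\gamma_\sigma(z)$ more colors to a list than it contributes to the required number. Each of the three functions takes negative values, but a fixed combination of them does not.

\begin{lem}\label{lem:width}
For every $z\ge1$, we have $20\gamma_1(z)+5\gamma_{6/5}(z)+4\gamma_{8/5}(z)\ge0$. Consequently, for every $d>0$, some $\sigma\in\{1,\frac65,\frac85\}$ satisfies
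\begin{equation}\label{eq:good}
\sum_{q:\,c_q\ge d}\gamma_\sigma(c_q/d)\ge0 .
\end{equation}
\end{lem}
\begin{proof}
We have $\gamma_1(1)=1$. For $1<z<2$,
\[
\gamma_1(z)=\max\left\{2-2z,\ \tfrac{2z}3-1\right\}\ge\tfrac14(2-2z)+\tfrac34\left(\tfrac{2z}3-1\right)=-\tfrac14 .
\]
The remaining entries of the following table are lower bounds read off from~\eqref{eq:gamma}.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|c|}
\hline
Range & $\gamma_1$ & $\gamma_{6/5}$ & $\gamma_{8/5}$ & Combination\\ \hline
$1\le z\le\frac65$ & $-\frac14$ & $1$ & $0$ & $0$\\
$\frac65<z\le\frac85$ & $\frac{2z}3-1$ & $2-\frac{5z}3$ & $1$ & $5z-6$\\
$\frac85<z<2$ & $\frac{2z}3-1$ & $\frac{5z}9-1$ & $2-\frac{5z}4$ & $\frac{100z}9-17$\\
$z\ge2$ & $\frac{2z}3-1$ & $\frac{7z}{18}-1$ & $\frac z{24}-1$ & $\frac{139z}9-29$\\ \hline
\end{tabular}
\end{center}
Each entry of the last column is nonnegative on its range. Summing the inequality over the cores with $c_q\ge d$ shows that the three sums in~\eqref{eq:good} cannot all be negative.
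\end{proof}

Algorithm~\ref{alg:list} forms the classes from small to large, using Lemma~\ref{lem:width}, and places them in the opposite order.

\begin{algorithm}[ht]
\caption{Assignment by list edge coloring for a target $T$}
\label{alg:list}
\begin{algorithmic}[1]
\STATE $c_q\leftarrow r_qT$ for all $q$; $U\leftarrow\mathcal F$
\WHILE{$U\ne\emptyset$}
\STATE $d\leftarrow\min_{f\in U}d_f$; choose $\sigma$ satisfying~\eqref{eq:good}; $s\leftarrow\sigma d$
\STATE Remove the flows of size at most $s$ from $U$; they form the class $(d,s)$
\ENDWHILE
\FOR{each class $(d,s)$, in decreasing order of $d$}
\STATE $n_v\leftarrow$ number of flows of the class at port $v$
\STATE $\ell_{vq}\leftarrow$ total size of the flows of $\mathcal F_v$ already assigned to $q$
\STATE $b_{vq}\leftarrow\left\lfloor(\frac83c_q-\ell_{vq})/s\right\rfloor$
\STATE Give each flow $f$ of the class, with ports $i$ and $j$, the list\\
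\qquad $\mathcal L(f)=\{(q,h)\mid c_q\ge d,\ h\in\mathbb Z,\ 1\le h\le\min\{b_{iq},b_{jq},n\}\}$
\STATE If $|\mathcal L(f)|<\max\{n_i,n_j\}$ for one of these flows, \textbf{return} failure
\STATE Color the class by Theorem~\ref{thm:bkw}, and assign each flow of color $(q,h)$ to core $q$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:inv}
Throughout Algorithm~\ref{alg:list}, each port of core $q$ carries at most $\frac83c_q$ units of data. When the class $(d,s)$ is reached, the assigned flows are exactly those of size greater than $s$. Each of them lies on a core $q$ with $c_q>s$ and has size at most $\frac85c_q$.
\end{lem}
\begin{proof}
The flows of a class at port $v$ receive distinct colors. Hence core $q$ receives at most $b_{vq}$ of them, each of size at most $s$, which proves the first claim. A class $(d',s')$ placed before $(d,s)$ has $d'>s$. It uses only cores with $c_q\ge d'$, and its flows have size at most $s'\le\frac85d'\le\frac85c_q$.
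\end{proof}

\begin{lem}\label{lem:lists}
If $T\ge\OPT$, then Algorithm~\ref{alg:list} does not fail.
\end{lem}
\begin{proof}
Consider a flow $f$ with ports $i,j$ in a class $(d,s)$, where $s=\sigma d$. By symmetry, it suffices to show $|\mathcal L(f)|\ge n_i$. This is clear if $\min\{b_{iq},b_{jq}\}\ge n$ for some $q$ with $c_q\ge d$. We may therefore assume that $|\mathcal L(f)|=\sum_{q:\,c_q\ge d}\min\{b_{iq},b_{jq}\}$. Put
\[
Q_0=\{q\mid d\le c_q\le s\},\qquad Q_1=\{q\mid s<c_q<2d\},\qquad Q_2=\{q\mid c_q\ge2d\}.
\]
Since $s<2d$, these sets partition the cores with $c_q\ge d$. Let $V_v$ be the total size of the flows of $\mathcal F_v$ that are larger than $s$.

\emph{The available colors.} By Lemma~\ref{lem:inv}, the cores of $Q_0$ are still empty. For $q\in Q_1\cup Q_2$ and every port $v$, we claim that
\[
b_{vq}+\frac{\ell_{vq}}s\ \ge\ \psi_q:=\max\left\{2,\ \frac{8c_q}{3s}-1\right\}.
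\]
The second term of the maximum is a lower bound by the definition of $b_{vq}$. For the first term, we distinguish three cases. If the port carries no flow on $q$, then $b_{vq}\ge2$. If it carries one flow, then $\ell_{vq}>s$, and the free space is at least $(\frac83-\frac85)c_q>s$, so $b_{vq}\ge1$. If it carries more flows, then $\ell_{vq}>2s$ and $b_{vq}\ge0$.

It follows that $\min\{b_{iq},b_{jq}\}\ge\psi_q-(\ell_{iq}+\ell_{jq})/s$. Summing over the cores gives
\begin{equation}\label{eq:supply}
|\mathcal L(f)|\ \ge\ \sum_{q\in Q_0}\left\lfloor\frac{8c_q}{3s}\right\rfloor+\sum_{q\in Q_1\cup Q_2}\psi_q-\frac{V_i+V_j}s .
\end{equation}

\emph{The required colors.} Fix an optimal assignment. It places all flows larger than $s$ on $Q_1\cup Q_2$, so
\begin{equation}\label{eq:other}
\frac{V_j}s\le\sum_{q\in Q_1\cup Q_2}\frac{c_q}s .
\end{equation}
At port $i$, give weight $1$ to each flow of the class and weight $d_{f'}/s$ to each flow $f'$ larger than $s$. The total weight is $n_i+V_i/s$. All these flows have size at least $d$, so the optimal assignment places them on $Q_0\cup Q_1\cup Q_2$.

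A core of $Q_0\cup Q_1$ receives at most one of them. Its weight is at most $1$ on $Q_0$ and at most $c_q/s$ on $Q_1$. Moreover, the weight of a flow never exceeds its size divided by $d$, so a core of $Q_2$ receives weight at most $c_q/d$. Thus
\begin{equation}\label{eq:demand}
n_i+\frac{V_i}s\le|Q_0|+\sum_{q\in Q_1}\frac{c_q}s+\sum_{q\in Q_2}\frac{c_q}d .
\end{equation}

Combining~\eqref{eq:supply}, \eqref{eq:other}, and~\eqref{eq:demand}, we obtain
\[
|\mathcal L(f)|-n_i\ \ge\ \sum_{q\in Q_0}\left(\left\lfloor\frac{8c_q}{3s}\right\rfloor-1\right)+\sum_{q\in Q_1}\left(\psi_q-\frac{2c_q}s\right)+\sum_{q\in Q_2}\left(\psi_q-\frac{c_q}s-\frac{c_q}d\right).
\]
By~\eqref{eq:gamma}, the term of core $q$ is at least $\gamma_\sigma(c_q/d)$. The right-hand side is therefore nonnegative by~\eqref{eq:good}.
\end{proof}

\begin{lem}\label{lem:search}
In an EPS network, an assignment with all port loads at most $\frac83\OPT$ can be found in polynomial time.
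\end{lem}
\begin{proof}
Scale sizes and rates so that the sizes are integers, and let $D=\sum_fd_f$. Since $\OPT$ is a port load, $\OPT=y^*/r_{q^*}$ for some core $q^*$ and some integer $y^*\in[1,D]$.

For each core $q$, run a bisection on the integers $y\in[0,D]$, calling Algorithm~\ref{alg:list} with $T=y/r_q$. A failure raises the lower end to $y$, and a success lowers the upper end to $y$. Stop when the ends are adjacent. The initial upper end succeeds because $D/r_q\ge\OPT$.

For $q=q^*$, Lemma~\ref{lem:lists} keeps the lower end below $y^*$, so the final upper end is at most $y^*$. By Lemma~\ref{lem:inv}, its assignment has loads at most $\frac83\OPT$. We return the best of the $m$ results. Each call takes polynomial time, since it has at most $n$ classes and lists of size at most $mn$.
\end{proof}

\subsection{Assignment with Several Fastest Cores}
The rounding error of Lemma~\ref{lem:round} can be shared within a group of cores of equal rate. We create such groups by moving the fractional load towards faster cores. The fastest cores absorb the resulting surplus.

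\begin{lem}\label{lem:group}
Suppose that all cores are EPS and that $\mu$ of them have the largest rate. Let $\kappa=\lfloor\sqrt\mu\rfloor$. Every $(T,P)$-assignment can be turned in polynomial time into an integral assignment with port loads at most $(1+1/\kappa)T+P$.
\end{lem}
\begin{proof}
Number the cores so that $r_1\ge\dots\ge r_m$. Let $G_0=\{1,\dots,\mu\}$ and $D_0=\{1,\dots,\mu+\kappa-1\}\cap\mathcal M$. For each $h\ge1$ with $\mu+h\kappa\le m$, let
\[
G_h=\{\mu+(h-1)\kappa+1,\dots,\mu+h\kappa\},\qquad
D_h=\{\mu+h\kappa,\dots,\mu+(h+1)\kappa-1\}\cap\mathcal M .
\]
The sets $G_h$ are disjoint, and the sets $D_h$ partition $\mathcal M$. For every $h\ge0$, the rate $\rho_h=r_{\mu+h\kappa}$ is at most every rate in $G_h$ and at least every rate in $D_h$.

Replace $D_h$ by one virtual core of rate $\rho_h$, which receives the fraction $\sum_{q\in D_h}x_{fq}$ of each flow $f$. Its fractional port loads are at most $|D_h|T$, and the flows in its support have length at most $P$. Apply Lemma~\ref{lem:round} to the virtual cores.

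We distribute the flows of virtual core $h$ over the $g=|G_h|$ cores of $G_h$ as in~\cite{MT89}. At each port, sort the flows by their lengths $p_1\ge p_2\ge\cdots$ at rate $\rho_h$. Split the port into copies that take $g$ consecutive flows each, except that the last copy may take fewer. The resulting bipartite multigraph has maximum degree at most $g$, so it has a proper edge coloring with the cores of $G_h$ as colors.

A core receives at most one flow from each copy. Also, $p_{bg+1}$ is at most the average of $p_{(b-1)g+2},\dots,p_{bg+1}$ for every $b\ge1$. The load of the port on any core of $G_h$ is therefore at most
\[
p_1+p_{g+1}+p_{2g+1}+\cdots\ \le\ p_1+\frac{p_2+(p_3+p_4+\cdots)}g\ \le\ P+\frac{P+|D_h|T}g\ \le\ P+\frac{|D_h|+1}g\,T .
\]
For $h\ge1$, the coefficient of $T$ is at most $1+1/\kappa$. For $h=0$, it is at most $1+\kappa/\mu\le1+1/\kappa$.
\end{proof}

\subsection{Scheduling on Each Core}
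An EPS core is scheduled by Theorem~\ref{thm:bvn}. For an OCS core, we exploit the fact that Lemma~\ref{lem:round} leaves few long flows at each port.

\begin{lem}\label{lem:ocs}
Suppose that the flows on an OCS core of either type have length at most $P$, and that the load of every port is at most $T$ when its two longest flows are omitted. Then a schedule of length at most $2T+3P+\min\{P,T/2\}$ can be found in polynomial time.
\end{lem}
\begin{proof}
If the delay is zero, Theorem~\ref{thm:bvn} gives length $T+2P$. Otherwise, take the delay as the unit of time. A flow of length $p_f$ then needs $t_f=p_f-1$ units of transmission, and $\lceil t_f\rceil\le p_f$. Our schedule is a sequence of matchings, each preceded by a reconfiguration of the whole core. It is thus feasible for both types of OCS.

We use the rounding step of Reco-Sin~\cite{Tan21}. Given remaining transmission times $t'_f$, apply Theorem~\ref{thm:bvn} to the integer weights $\lceil t'_f\rceil$. A matching of duration $y\ge1$ takes time $y+1\le2y$, including its setup. Hence all flows are completed within
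\begin{equation}\label{eq:slots}
2\max_v\sum_{f\in\mathcal F_v}\lceil t'_f\rceil .
\end{equation}

Let $h=\lfloor T/2\rfloor$, and call a flow \emph{long} if $t_f>h$. If no flow is long, then $\lceil t_f\rceil\le\min\{h,P\}$ for all $f$. In this case, \eqref{eq:slots} with $t'=t$ is at most $2T+4\min\{h,P\}$, which is within the claimed bound.

Otherwise, $h<P-1$. A long flow has $p_f>h+1>T/2$. Apart from its two longest flows, a port therefore has at most one long flow. By Theorem~\ref{thm:bvn}, the long flows can be partitioned into three matchings. Hold each of them for $P-1-h$ units, which takes $3(P-h)$ units in total, including the setups.

Afterwards, every flow has $t'_f\le h$, so~\eqref{eq:slots} is at most $2(T+2h)$. The total length is at most $2T+3P+h$, and $h\le\min\{P,T/2\}$.
\end{proof}

\subsection{Analysis}
The following lemma collects the bounds in the form that is also needed in Section~\ref{sec:weighted}.

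\begin{lem}\label{lem:phi}
Given a $(T,P)$-assignment of a set of released flows, one can find in polynomial time a non-splitting schedule for them of length at most $\Phi(T,P)$, where $\Phi$ may be chosen as follows:
\begin{enumerate}
\item[(a)] $\Phi(T,P)=T+2P$ in an EPS network;
\item[(b)] $\Phi(T,P)=(1+1/\lfloor\sqrt\mu\rfloor)T+P$ in an EPS network with $\mu$ cores of the largest rate;
\item[(c)] $\Phi(T,P)=2T+3P+\min\{P,T/2\}$ in every network.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a), which is the bound of~\cite{Chen26}, follows from Lemma~\ref{lem:round} and Theorem~\ref{thm:bvn}. For (b), use Lemma~\ref{lem:group} in place of Lemma~\ref{lem:round}. For (c), apply Lemma~\ref{lem:round}. Then schedule the OCS cores by Lemma~\ref{lem:ocs} and the EPS cores within $T+2P$.
\end{proof}

\begin{thm}\label{thm:makespan}
In the model of Section~\ref{sec:prelim}, deterministic polynomial-time algorithms find non-splitting schedules of makespan at most
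\begin{itemize}
\item $\frac83\,\OPT$, if all cores are EPS;
\item $\left(2+1/\lfloor\sqrt\mu\rfloor\right)T^*$, if all cores are EPS and $\mu$ of them have the largest rate;
\item $\frac{11}2\,T^*$, for any mixture of EPS, not-all-stop OCS, and all-stop OCS cores.
\end{itemize}
Here $T^*\le\OPT$ is the value of the assignment relaxation.
\end{thm}
\begin{proof}
The first bound follows from Lemma~\ref{lem:search} and Theorem~\ref{thm:bvn}. The other two are parts (b) and (c) of Lemma~\ref{lem:phi} with $T=P=T^*$.
\end{proof}

\begin{rem}\label{rem:gap}
For $\mu\ge2$, Chen~\cite{Chen26} gives an instance on $\mu$ identical EPS cores with $\OPT/T^*\ge2\mu/(\mu+1)$. The worst-case integrality gap over EPS networks with $\mu$ fastest cores thus lies between $2-2/(\mu+1)$ and $2+1/\lfloor\sqrt\mu\rfloor$. Four fastest cores already give the ratio $5/2$.
\end{rem}

\section{Approximation Algorithm for Minimizing the Total Weighted Completion Time}\label{sec:weighted}
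We partition the coflows into groups and schedule each group by Lemma~\ref{lem:phi}. Throughout this section, $\varepsilon=10^{-4}$ and $\beta=2.72$.

\subsection{The Interval-Indexed Relaxation}
Scale time so that all $p_{fq}\ge1$. Serving the flows one at a time completes them by $H=\max_ka_k+\sum_f\min_qp_{fq}$. An optimal schedule therefore ends by $H\sum_kw_k/\min_kw_k$. Let $u_l=(1+\varepsilon)^l$ for $l=0,\dots,L$, where $L$ is the first index at which $u_L$ reaches this bound. Then $L$ is polynomial in the input size.

The variable $y_{kl}$ indicates that $u_l$ is the completion time of coflow $k$, rounded up to the grid. The variable $x_{fql}$ indicates in addition that its flow $f$ uses core $q$. Consider the linear program
\begin{subequations}\label{lp}
\begin{align}
\min\quad&\sum_kw_k\sum_lu_ly_{kl}\notag\\
\text{s.t.}\quad&\sum_ly_{kl}=1&&\forall k,\label{lp:a}\\
&\sum_qx_{fql}=y_{kl}&&\forall k,\ \forall f\in k,\ \forall l,\label{lp:b}\\
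&\sum_{l'\le l}\ \sum_{f\in\mathcal F_v}p_{fq}x_{fql'}\le u_l&&\forall v,q,l,\label{lp:c}\\
&x_{fql}=0&&\text{if } f\in k\text{ and }a_k+p_{fq}>u_l,\label{lp:d}\\
&x,y\ge0.\notag
\end{align}
\end{subequations}
By (B), an optimal schedule gives a feasible solution. All its completion times are at least $1$, so the optimal value $Z$ of~\eqref{lp} satisfies $Z\le(1+\varepsilon)\OPT$.

Fix an optimal solution $(x,y)$. For $\lambda\in(0,1]$, let
\[
C_k(\lambda)=\min\{u_l\mid y_{k0}+\dots+y_{kl}\ge\lambda\}.
\]
This function equals $u_l$ on an interval of length $y_{kl}$, and hence
\begin{equation}\label{eq:int}
\sum_kw_k\int_0^1C_k(\lambda)\,d\lambda=Z .
\end{equation}

\subsection{Rounding and Scheduling Each Group}
Choose a function $\Phi$ from Lemma~\ref{lem:phi} that applies to the network, and put $\varphi(\lambda)=\Phi(1/\lambda,1)$. In all three cases, $\varphi$ is nonincreasing, $\varphi\ge2$, and $\Phi(t/\lambda,t)=\varphi(\lambda)t$ for $t>0$.

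Given $\lambda\in(0,1]$ and $\theta>0$, let $t_g=\theta\beta^g$ for $g\in\mathbb Z$. Group $g$ consists of the coflows with $t_{g-1}<C_k(\lambda)\le t_g$. For a flow $f$ of such a coflow $k$, define
\begin{equation}\label{eq:xbar}
\bar x_{fq}=\frac{\sum_{l:\,u_l\le t_g}x_{fql}}{\sum_{l:\,u_l\le t_g}y_{kl}} .
\end{equation}

\begin{lem}\label{lem:batch}
The vector $\bar x$ is a $(t_g/\lambda,t_g)$-assignment of the flows of group $g$, and these flows are released by time $t_g$.
\end{lem}
\begin{proof}
The denominator in~\eqref{eq:xbar} is at least $\lambda$ because $C_k(\lambda)\le t_g$. By~\eqref{lp:b}, $\sum_q\bar x_{fq}=1$. Constraint~\eqref{lp:c} for the largest $u_l\le t_g$ bounds the fractional loads by $t_g/\lambda$. Finally, $\bar x_{fq}>0$ implies $a_k+p_{fq}\le t_g$ by~\eqref{lp:d}.
\end{proof}

Algorithm~\ref{alg:wc} tries polynomially many pairs $(\lambda,\theta)$ and keeps the best schedule.

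\begin{algorithm}[ht]
\caption{Scheduling for the total weighted completion time}
\label{alg:wc}
\begin{algorithmic}[1]
\STATE Solve~\eqref{lp}, and let $\Lambda$ be the set of positive values $y_{k0}+\dots+y_{kl}$ over all $k$ and $l$
\FOR{each $\lambda\in\Lambda$ and each $\theta\in\{C_k(\lambda)\mid k\in\mathcal K\}$}
\FOR{each nonempty group $g$}
\STATE Apply Lemma~\ref{lem:phi} to the assignment~\eqref{eq:xbar}
\STATE Start the resulting schedule at time $S_g=\varphi(\lambda)t_g/(\beta-1)$
\ENDFOR
\ENDFOR
\STATE \textbf{return} the schedule of least cost
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
Write $\lceil c\rceil_\theta$ for the least number $\theta\beta^g\ge c$ with $g\in\mathbb Z$.

\begin{lem}\label{lem:cost}
The schedule for $(\lambda,\theta)$ is feasible, and its cost is at most
\[
B(\lambda,\theta)=\frac{\beta\,\varphi(\lambda)}{\beta-1}\sum_kw_k\lceil C_k(\lambda)\rceil_\theta .
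\]
\end{lem}
\begin{proof}
Since $\varphi(\lambda)\ge2>\beta-1$, we have $S_g\ge t_g$, so group $g$ has been released when it starts. By Lemmas~\ref{lem:phi} and~\ref{lem:batch}, it takes time at most $\varphi(\lambda)t_g=S_{g+1}-S_g$. The groups therefore do not overlap. A coflow $k$ of group $g$ is completed by $S_{g+1}=\beta\varphi(\lambda)t_g/(\beta-1)$, and $t_g=\lceil C_k(\lambda)\rceil_\theta$.
\end{proof}

\begin{lem}\label{lem:avg}
Let $I=\int_0^1d\lambda/\varphi(\lambda)$. Algorithm~\ref{alg:wc} returns a schedule of cost at most $\beta Z/(I\ln\beta)$.
\end{lem}
\begin{proof}
Draw $\lambda$ with density $1/(I\varphi(\lambda))$. Independently, let $\theta=\beta^U$ with $U$ uniform on $[0,1)$. For every fixed $c>0$, the number $\log_\beta(\lceil c\rceil_\theta/c)$ is uniform on $[0,1)$, so $\mathbb E\lceil c\rceil_\theta=c(\beta-1)/\ln\beta$. The density of $\lambda$ cancels the factor $\varphi(\lambda)$ in $B$, and~\eqref{eq:int} gives
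\[
\mathbb E\,B(\lambda,\theta)=\frac\beta{I\ln\beta}\sum_kw_k\int_0^1C_k(\lambda)\,d\lambda=\frac{\beta Z}{I\ln\beta}.
\]
Take a pair $(\lambda,\theta)$ for which $B$ is at most this expectation. Raise $\lambda$ to the least element of $\Lambda$ that is at least $\lambda$, which exists because $1\in\Lambda$. This changes no $C_k(\lambda)$ and does not increase $\varphi(\lambda)$. Next, decrease $\theta$ continuously until some $C_k(\lambda)$ is one of the numbers $\theta\beta^g$. This does not increase $B$. These numbers are now the same as for $\theta=C_k(\lambda)$, which is a choice that the algorithm tries. Lemma~\ref{lem:cost} completes the proof.
\end{proof}

\begin{thm}\label{thm:wc}
In the model of Section~\ref{sec:prelim}, with arbitrary release times, Algorithm~\ref{alg:wc} is deterministic and runs in polynomial time. Its approximation ratio for the total weighted coflow completion time is at most
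\begin{itemize}
\item $12.07$, if all cores are EPS;
\item $8.86\left(1+1/\lfloor\sqrt\mu\rfloor\right)$, if all cores are EPS and $\mu$ of them have the largest rate;
\item $23.33$, for any mixture of EPS, not-all-stop OCS, and all-stop OCS cores.
\end{itemize}
The three bounds use choices (a), (b), and (c) of Lemma~\ref{lem:phi}, respectively.
\end{thm}
\begin{proof}
The linear program has polynomial size. The algorithm tries at most $|\mathcal K|^2(L+1)$ pairs, each with at most $|\mathcal K|$ nonempty groups. Since $(1+\varepsilon)\beta/\ln\beta<2.7186$, Lemma~\ref{lem:avg} bounds the ratio by $2.7186/I$.

In case (a), $\varphi(\lambda)=1/\lambda+2$, so
\[
I=\int_0^1\frac{\lambda\,d\lambda}{1+2\lambda}=\frac12-\frac{\ln3}4>0.22534 .
\]
In case (b), with $\kappa=\lfloor\sqrt\mu\rfloor$, we have $\varphi(\lambda)\le(1+1/\kappa)(1/\lambda+1)$, so
\[
I\ge\frac{1-\ln2}{1+1/\kappa}>\frac{0.30685}{1+1/\kappa}.
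\]
In case (c), $\varphi(\lambda)=2/\lambda+4$ for $\lambda\le\frac12$, and $\varphi(\lambda)=5/(2\lambda)+3$ otherwise. Hence
\[
I=\int_0^{1/2}\frac{\lambda\,d\lambda}{2+4\lambda}+\int_{1/2}^1\frac{2\lambda\,d\lambda}{5+6\lambda}=\frac7{24}-\frac{\ln2}8-\frac5{18}\ln\frac{11}8>0.11656 .
\]
Dividing $2.7186$ by these lower bounds gives the three ratios.
\end{proof}

\begin{rem}\label{rem:nopreempt}
Suppose that flows on not-all-stop cores may not be interrupted. Sunflow~\cite{HSN16} needs no interruptions and takes at most twice the largest port load. Using it on these cores, we may take $\Phi(T,P)=2T+4P$, which also covers the bounds of Lemma~\ref{lem:phi} on the other cores. The proofs above then give the ratios $6$ for the makespan and $24.13$ for the weighted objective in any mixture of architectures.
\end{rem}

For very small $\tau$ or $m$, some bounds of~\cite{Chen25,Chen26} are smaller than ours. They are retained by running those algorithms as well and keeping the best schedule.

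\section{Concluding Remarks}\label{sec:conclusion}
We have lowered the makespan ratio for non-splitting coflow scheduling from $3$ to $8/3$ on heterogeneous EPS cores, and from $12$ to $11/2$ on arbitrary mixtures of cores. For the total weighted completion time, the corresponding ratios drop from $32$ to $12.07$ and from $128$ to $23.33$.

Three questions remain. First, is the ratio $2$ attainable on all EPS networks? Theorem~\ref{thm:makespan} approaches it when many cores share the largest rate, so the difficulty lies in a small number of fast cores with different rates. Second, Algorithm~\ref{alg:list} uses the fact that lengths are proportional to sizes. For OCS cores with different delays, we have not improved the port-load bound $3T^*$ of~\cite{Chen26}. Third, Algorithm~\ref{alg:wc} never runs two groups at the same time. Letting them overlap may bring its ratios closer to those known for a single core.

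\appendix
\section*{Appendix: An Algorithmic Proof of Theorem~\ref{thm:bkw}}
The argument follows~\cite{BKW97,Galvin95}. We include it to make the running time explicit.

We first order the edges at every vertex so that the following holds for each edge $e=ij$. The number of edges preceding $e$ at $i$, plus the number preceding it at $j$, is at most $\max\{\deg(i),\deg(j)\}-1$. We use induction on the number of edges. Delete the isolated vertices, and name the sides $X$ and $Y$ so that $|X|\ge|Y|$.

There is a nonempty matching $M$ such that all neighbors of the covered vertices of $X$ are covered. To find it, compute a maximum matching $M_0$. If $M_0$ covers $X$, it is perfect, and we take $M=M_0$. Otherwise, choose an uncovered vertex in $X$, and let $Y_1\ne\emptyset$ be the set of vertices of $Y$ reachable from it by alternating paths. As $M_0$ is maximum, it covers $Y_1$. Let $M$ consist of the edges of $M_0$ that meet $Y_1$. Their ends in $X$ are reachable too, so all neighbors of these ends lie in $Y_1$.

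Order the edges outside $M$ by induction. Then put each edge of $M$ first at its end in $X$ and last at its end $j\in Y$, so that it has $\deg(j)-1$ predecessors. Any other edge gains a predecessor only if its end in $X$ is covered. In that case both of its ends are covered, so both degrees grow by one. The required property is therefore preserved.

Now process the colors one at a time. Among the uncolored edges whose lists contain the current color, compute a stable matching for the above orders by the Gale--Shapley algorithm~\cite{GS62}, and give it this color. Suppose that an edge $e=ij$ remains uncolored. By stability, for every color in its list, some edge of that color precedes $e$ at $i$ or at $j$. These edges are distinct, so the list has fewer than $\max\{\deg(i),\deg(j)\}$ colors, a contradiction.

The procedure computes at most one maximum matching per edge and one stable matching per color, so it runs in polynomial time. \qed

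\end{document}
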